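# Sharp Log-Volume Bounds for Filtered Conformal Ellipsoids on Conditionally Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A filter with a good likelihood should produce small joint prediction sets. We determine how far this holds for *filtered conformal ellipsoids*, which apply one calibrated radius to the Mahalanobis scores of a frozen filter. Suppose the data are stationary and conditionally Gaussian in $\mathbb R^N$, the radius is the population $(1-\alpha)$-quantile, and the excess negative log-likelihood is at most $\varepsilon$ per step. Limmer (2026) bounds the excess expected log-volume over the oracle by a multiple of $\sqrt\varepsilon$. We compute the worst case exactly, as a one-dimensional supremum over filters that overlook a two-regime volatility. The formula holds for all $N$, $\alpha$ and $\varepsilon$ when the predictive mean is correct, and for arbitrary means when $1+\varepsilon\le c_\alpha N$. For arbitrary means and all $N$ and $\varepsilon$, the worst case has order $\varepsilon+\sqrt N\min\{\varepsilon,\sqrt\varepsilon\}$, with constants depending only on $\alpha$. The square root therefore improves to a linear rate below one nat and is sharp between one nat and $N$ nats. The factor $\sqrt N$ comes from a single scalar, the time-varying error in overall scale. Finally, at any given sample size, the two-regime lower bound extends to the worst-case logarithm of the expected volume of every marginally valid procedure.

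## 1 Introduction

Forecasters of sensor networks are trained by likelihood, while their prediction sets are judged by size at a fixed coverage. In the filtered conformal method of Limmer [14], a frozen filter predicts a mean and covariance for $Y_t\in\mathbb R^N$, and a quantile of past Mahalanobis scores turns them into an ellipsoid. Theorem 9 of that paper links the two criteria under Gaussian realisability and spectral bounds. If the excess negative log-likelihood (NLL) is $\varepsilon$, the log-volume per coordinate exceeds that of the oracle by at most $C_1\sqrt\varepsilon$, plus a calibration error. The proof gives $C_1=O(N^{-1/2})$, hence $O(\sqrt{N\varepsilon})$ nats in total. We ask for the best function that can replace this bound.

There are two difficulties. The filter can err in mean, orientation and scale by amounts that change at every step, and the NLL constrains only their average. Also, Pinsker's inequality, which controls the radius in [14], gives no information once $\varepsilon$ exceeds a constant. That happens as soon as many sensors each contribute a small error.

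We handle both by converting the errors into random errors of scale. For a correct mean, polar coordinates do this without changing the score distribution or increasing the NLL. For an incorrect mean the conversion is approximate, but it saves likelihood. When $1+\varepsilon\le c_\alpha N$, the saving pays for the approximation in full. What remains is a scalar moment problem for which two atoms suffice.

**Contributions.** All results assume stationary, conditionally Gaussian data. The first two concern the population radius.

1. *The exact worst case.* A one-parameter family of two-regime examples gives the supremum of the excess log-volume. This holds for all parameters when the mean is correct, and for arbitrary means when $1+\varepsilon\le c_\alpha N$. The latter restriction cannot simply be dropped (Theorem 2).
2. *Sharp rates and their source.* For arbitrary means and fixed $\alpha$, the worst case has order $\varepsilon+\sqrt N\min\{\varepsilon,\sqrt\varepsilon\}$, without spectral bounds. Only fluctuations of scale incur the factor $\sqrt N$ (Theorem 3). We also find the leading constant as $N,\varepsilon\to\infty$ (Theorem 4) and the cost of each kind of uniformly small error (Proposition 5).
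3. *A lower bound for all procedures.* At any given sample size, there is a finite family of two-regime processes on which no marginally valid procedure improves the worst-case expected volume by more than an arbitrarily small relative amount (Theorem 6).

## 2 Related work

**Conformal ellipsoids.** Mahalanobis scores have been conformalised with global covariances [11], with local covariances [17], and for time series [21]. Henderson et al. [9] compare asymptotic volumes. Braun et al. [3] fit a local covariance by Gaussian likelihood and study conditional coverage. Other methods optimise volume directly [2, 8, 22]. The closest result is [14, Theorem 9], whose setting, size functional and comparator we keep. We know of no earlier matching lower bound for it.

**Set size and model error.** Accurate density estimates give conformal sets close to oracle level sets [10, 13], and set size has been related to conditional entropy [4]. Under margin conditions, the excess risk of a plug-in level set is of higher order than the density error [19]; see [15] for a recent conformal instance. Our linear rate at fixed $N$ has the same origin. Here, however, the error is constrained only in average Kullback–Leibler divergence, and we obtain the exact worst case and its dependence on $N$.

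**Quadratic forms and moment problems.** Székely and Bakirov [20] find extremal tails of centred Gaussian quadratic forms with a given expectation. Our forms are random, may be non-central, and also obey a log-determinant constraint. Several tools we use are classical: polar factorisation [18], reduction of moment problems to finitely many atoms [12], and the Neyman–Pearson argument for minimum-volume sets [13]. The constant $\sqrt{(1-\alpha)/\alpha}$ is that of Cantelli's inequality, familiar from worst-case value-at-risk [7]. Local expansions for a single fixed ellipsoid arise in the theory of the minimum-volume ellipsoid estimator [5]. Theorem 6 compares sampling with and without replacement [6], a device also used for conformal lower bounds in [1].

## 3 Preliminaries

**Sequence model.** Let $\mathcal F_{t-1}$ contain the past and the current covariates $x_t$. A frozen filter $\theta$ emits an $\mathcal F_{t-1}$-measurable mean $\hat\mu_t$ and covariance $\hat\Sigma_t\succ0$. Its squared Mahalanobis score is $R_t=(Y_t-\hat\mu_t)^\top\hat\Sigma_t^{-1}(Y_t-\hat\mu_t)$.

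**Assumption 1 (Gaussian realisability).** The data and the filter outputs are jointly stationary, and $Y_t\mid\mathcal F_{t-1}\sim\mathcal N(\mu_t^\star,\Sigma_t^\star)$ with $\Sigma_t^\star\succ0$ and $\mathbb E|\log\det\Sigma_t^\star|<\infty$.

The oracle $\theta_\star$ emits $(\mu_t^\star,\Sigma_t^\star)$. Dropping the time index, put
$$\beta=\hat\Sigma^{-1/2}(\mu^\star-\hat\mu),\qquad A=\hat\Sigma^{-1/2}\Sigma^\star\hat\Sigma^{-1/2}.$$
Given $\mathcal F$, the score has the law of $|\beta+A^{1/2}Z|^2$ with $Z\sim\mathcal N(0,I_N)$. The excess NLL, summed over all coordinates, is
$$\varepsilon_{\rm NLL}=\tfrac12\,\mathbb E\big[\operatorname{tr}A+|\beta|^2-N-\log\det A\big].$$
We always take it to be finite. The mean is *correct* if $\beta=0$ almost surely.

**Set-size functional.** Fix $\alpha\in(0,1)$ and define $q$ by $\mathbb P\{R>q\}=\alpha$. As in [14], $\mathcal V(\theta)$ is the expected log-volume of the ellipsoid $\{y:R(y)\le q\}$, divided by $N$.

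Let $\chi^2$ denote an independent chi-square variable with $N$ degrees of freedom, density $g$ and survival function $\bar G$. The oracle threshold is $q_\star=\bar G^{-1}(\alpha)$, and the oracle ellipsoid is the smallest set with conditional coverage $1-\alpha$. The *excess log-volume* is
$$\Delta:=N\big(\mathcal V(\theta)-\mathcal V(\theta_\star)\big)=\frac N2\log\frac q{q_\star}-\frac12\,\mathbb E\log\det A .$$
For $\varepsilon>0$, let $W_N(\varepsilon)$ be the supremum of $\Delta$ over all processes and filters that satisfy Assumption 1 and $\varepsilon_{\rm NLL}\le\varepsilon$. Let $W_N^0(\varepsilon)$ be the supremum over those with a correct mean.

**Scale and shape.** Write $\phi(v)=v-1-\log v$, and set
$$V=\frac{\mathbb E[R\mid\mathcal F]}N=\frac{\operatorname{tr}A+|\beta|^2}{N},\qquad D=\frac N2\log V-\frac12\log\det A\ge0 .$$
Then
$$\varepsilon_{\rm NLL}=\varepsilon_{\rm sc}+\varepsilon_{\rm sh},\qquad \varepsilon_{\rm sc}:=\tfrac N2\,\mathbb E\phi(V),\qquad \varepsilon_{\rm sh}:=\mathbb ED .$$
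The *scale error* $\varepsilon_{\rm sc}$ is the likelihood gained by replacing $\hat\Sigma$ with $V\hat\Sigma$. The *shape error* $\varepsilon_{\rm sh}$ is the remainder, and includes the effect of the mean.

**Normalisation.** Multiplying $\hat\Sigma$ by the constant $\mathbb EV$ changes neither the ellipsoids nor $\varepsilon_{\rm sh}$. It lowers $\varepsilon_{\rm sc}$ by $\frac N2\phi(\mathbb EV)$. In upper bounds we may therefore assume that the filter is *normalised*, meaning $\mathbb EV=1$. For such a filter $\varepsilon_{\rm NLL}=-\frac12\mathbb E\log\det A$, so
$$\Delta=\varepsilon_{\rm NLL}+\frac N2\log\frac q{q_\star}.\tag{1}$$

Throughout, $c$ and $C$ are positive constants that depend at most on $\alpha$ and may change between lines.

## 4 Two-regime examples

**Scale mixtures.** For a random variable $M>0$ with $\mathbb EM=1$, define its cost $\mathcal K(M)$ and threshold $q(M)$ by
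$$\mathcal K(M)=-\tfrac N2\,\mathbb E\log M=\tfrac N2\,\mathbb E\phi(M),\qquad \mathbb P\{M\chi^2>q(M)\}=\alpha .$$
Take i.i.d. copies $M_t$ as covariates, and let $Y_t=\sqrt{M_t}\,Z_t$ with independent standard Gaussian vectors $Z_t$. The filter that always emits $\mathcal N(0,I)$ has $\beta=0$ and $A=MI$. Hence
$$\varepsilon_{\rm NLL}=\mathcal K(M),\qquad \Delta=\mathcal K(M)+\frac N2\log\frac{q(M)}{q_\star}.\tag{2}$$
This filter has no hidden state and its scores are i.i.d. Contraction and mixing assumptions therefore cannot exclude it, and split conformal prediction is exactly valid for it.

**Two regimes.** Let $\mathrm{kl}(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. For $a\in(0,1)$ and $\eta>0$, let $b_a(\eta)$ be the unique $b\in(a,1)$ with $\mathrm{kl}(a\|b)=2\eta$. With $b=b_a(\varepsilon/N)$, put
$$M_a=\begin{cases}b/a&\text{with probability }a,\\ (1-b)/(1-a)&\text{with probability }1-a.\end{cases}$$
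These are exactly the two-valued variables with mean $1$ and cost $\varepsilon$. By (2), the supremum of their excess log-volumes is
$$\Lambda_N(\varepsilon):=\varepsilon+\frac N2\sup_{0<a<1}\log\frac{q(M_a)}{q_\star}.\tag{3}$$
As $a\to1$, $M_a\to1$ in probability. Thus $q(M_a)\to q_\star$ and $\Lambda_N(\varepsilon)\ge\varepsilon$.

**Mechanism.** Informally, $\chi^2$ has relative spread $N^{-1/2}$. A scale error of larger relative size $\tau$ costs about $N\tau^2$ nats of likelihood. If it occurs on more than a fraction $\alpha$ of the steps, the common radius must absorb it on every step, which costs about $N\tau$ nats of volume.

## 5 Theory

**Theory map.** Conversion to scale mixtures and reduction to two regimes give the exact value (Theorem 2). The same conversion, with estimates for the chi-square law, gives its order (Theorem 3). A logarithmic moment bound gives the leading constant (Theorem 4). Hiding the regimes among many covariate values extends the lower bound to other procedures (Theorem 6). Table 1 lists the restrictions, and the proofs are in Appendices A and B.

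**Table 1: Assumption summary.** Every row uses Assumption 1. None uses contraction, mixing or spectral bounds, apart from the small-error hypothesis of Proposition 5.

| Result | Further restriction | Conclusion |
|---|---|---|
| Theorem 2(i) | correct mean | exact worst case |
| Theorem 2(ii) | $1+\varepsilon\le c_\alpha N$ | exact worst case |
| Theorem 3 | none | order of the worst case |
| Theorem 4 | $N,\varepsilon\to\infty$ for sharpness | explicit bound, leading constant |
| Proposition 5 | fixed $N$, normalised filter, uniformly small errors | cost of each kind of error |
| Theorem 6 | family depends on the sample size | bound on expected volume for all procedures |

### 5.1 The exact worst case

**Theorem 2 (Two regimes are extremal).** *Fix $\alpha\in(0,1)$.*

*(i) For all $N\ge1$ and $\varepsilon>0$, $W_N^0(\varepsilon)=\Lambda_N(\varepsilon)$.*

*(ii) There is $c_\alpha>0$ such that $W_N(\varepsilon)=\Lambda_N(\varepsilon)$ whenever $1+\varepsilon\le c_\alpha N$.*

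*(iii) For each $N$, $W_N(\varepsilon)>\Lambda_N(\varepsilon)$ for all sufficiently large $\varepsilon$.*

Part (ii) covers high-dimensional problems whose excess NLL per coordinate is below a constant. In that range, allowing errors in means and correlations does not raise the worst case at all.

### 5.2 Sharp rates

**Theorem 3 (Order of the worst case).** *Fix $\alpha\in(0,1)$. Under Assumption 1, every filter in every dimension satisfies*
$$\Delta\le C\Big(\varepsilon_{\rm NLL}+\sqrt N\min\{\varepsilon_{\rm sc},\sqrt{\varepsilon_{\rm sc}}\}\Big).\tag{4}$$
*Conversely, for all $N\ge1$ and $\varepsilon>0$,*
$$W_N(\varepsilon)\ge W_N^0(\varepsilon)\ge c\Big(\varepsilon+\sqrt N\min\{\varepsilon,\sqrt\varepsilon\}\Big).\tag{5}$$
*If $N$ exceeds a constant $N_\alpha$ and $\varepsilon\le N$, the lower bound is achieved by a scale mixture with $M\in[\frac12,\frac32]$.*

If $V$ is constant, normalising and applying (4) gives $\Delta\le C\varepsilon_{\rm NLL}$ in every dimension. So the factor $\sqrt N$ requires a scale error that varies over time.

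For the leading constant, define
$$\Psi_a(\eta)=\eta+\frac12\log\frac{b_a(\eta)}a .$$

**Theorem 4 (Leading constant).** *For all $\alpha\in(0,1)$, $N\ge1$ and $\varepsilon>0$,*
$$W_N(\varepsilon)\le N\,\Psi_\alpha\Big(\frac{\varepsilon+1}N\Big)+\frac N2\log\frac N{q_\star}.\tag{6}$$
*If $\alpha$ is fixed and $N,\varepsilon\to\infty$ at any relative rate, then $W_N(\varepsilon)\sim\Lambda_N(\varepsilon)\sim N\Psi_\alpha(\varepsilon/N)$. If also $\varepsilon/N\to0$, then*
$$W_N(\varepsilon)\sim\sqrt{\frac{1-\alpha}{\alpha}\,N\varepsilon}.$$

For example, $\Psi_{0.1}(0.01)\approx0.28$. At $90\%$ coverage and large $N$, an excess NLL of $0.01$ per sensor can cost about $0.28$ nats of log-volume per sensor.

### 5.3 Local cost of mean, shape and scale errors

The amplification also affects small scale fluctuations of any distribution. Write $A^\circ=A-(\operatorname{tr}A/N)I$.

**Proposition 5 (Local expansion).** *Fix $N$ and $\alpha$. Consider normalised filters with $|\beta|+\|A-I\|_F\le\delta$ almost surely. Put $e_1=\frac12\mathbb E|\beta|^2$ and $e_2=\frac14\mathbb E\|A^\circ\|_F^2$. As $\delta\to0$, up to errors $O(\delta\,\varepsilon_{\rm NLL})$,*
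$$\varepsilon_{\rm NLL}=e_1+e_2+\varepsilon_{\rm sc},\qquad \Delta=e_1+\frac{q_\star}{N+2}\,e_2+\frac{q_\star-N}{2}\,\varepsilon_{\rm sc}.$$

**Table 2: Nats of log-volume per nat of NLL.** The coefficients of Proposition 5 at $\alpha=0.1$, for the four traffic dimensions used in [14].

| Error | $N=20$ | $N=50$ | $N=207$ | $N=325$ |
|---|---|---|---|---|
| mean | 1 | 1 | 1 | 1 |
| covariance shape | 1.3 | 1.2 | 1.1 | 1.1 |
| fluctuating scale | 4.2 | 6.6 | 13.2 | 16.5 |

### 5.4 A lower bound for all valid procedures

**Theorem 6 (No uniform repair).** *Fix $N$, $\alpha$, $\varepsilon>0$, a sample size $n$ and $\gamma>0$. There is a finite family of i.i.d. processes $(x_t,Y_t)$, all satisfying Assumption 1 with the same value of $\mathcal V(\theta_\star)$, that has the following properties.*

*(i) On each member, the filter $\mathcal N(0,I)$ has a correct mean and excess NLL $\varepsilon$.*

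*(ii) Let $\hat C$ be any jointly measurable, possibly randomised set computed from $(x_t,Y_t)_{t\le n}$ and $x_{n+1}$. If $\mathbb P\{Y_{n+1}\in\hat C\}\ge1-\alpha$ on every member, then on some member*
$$\log\mathbb E\,\mathrm{Vol}(\hat C)\ge N\mathcal V(\theta_\star)+\Lambda_N(\varepsilon)-\gamma .$$

The procedure may adapt its radius, use non-ellipsoidal sets or retrain the filter. The expectation is inside the logarithm because occasionally returning the empty set would make the expected log-volume $-\infty$. For the population ellipsoid on this family the volume is constant, so the two criteria agree.

## 6 Discussion and limitations

**Main takeaway and scope.** The order $\sqrt{N\varepsilon}$ from [14] is sharp for $1\le\varepsilon\le N$. For $\varepsilon\le1$ the correct order is $\sqrt N\,\varepsilon$, and for $\varepsilon\ge N$, without spectral bounds, it is $\varepsilon$. Gaussian NLL weights a fluctuating scale error like any other error, although its effect on volume can be larger by a factor of order $\sqrt N$. We have not tested whether this contributes to the full-graph results in [14].

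**Finite calibration.** Replacing the population radius by an empirical radius $\hat s_m$ adds $\log(\hat s_m/\sqrt q)$ to $\mathcal V$. On the event $|\hat s_m-\sqrt q|\le r_m$ supplied by [14, Theorem 7], we therefore have
$$\widehat{\mathcal V}_m(\theta)\le\mathcal V(\theta_\star)+\frac{W_N(\varepsilon)}N+\frac{r_m}{\sqrt q}.$$
In our examples the scores are i.i.d., so $\hat s_m\to\sqrt q$ almost surely. More calibration data do not remove their excess volume.

**Limitations.** The upper bounds need Gaussian realisability. We have not optimised $c_\alpha$. Outside the range of Theorem 2(ii), we determine $W_N$ up to constants and asymptotically, but not exactly. The family in Theorem 6 grows with $n$, so that theorem does not rule out learning the scale of one fixed process.

## A Scale-mixture theory

### A.1 Elementary estimates

**The function $\phi$.** For $v>0$ and $z\in\mathbb R$,
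$$\frac{(v-1)^2}{2\max\{1,v\}}\le\phi(v)\le\frac{(v-1)^2}v,\quad v\le2+2\phi(v),\quad \phi(e^z)\ge\max\Big\{\frac{z_+^2}2,\ c\min(z^2,|z|)\Big\}.\tag{7}$$

**Balanced pairs.** For a deterministic pair, write $F_{\beta,A}(u)=\mathbb P\{|\beta+A^{1/2}Z|^2>u\}$. Call the pair *balanced* if $\operatorname{tr}A+|\beta|^2=N$. Then $2D=|\beta|^2+\sum_i\phi(\lambda_i(A))$. By (7), $\|A\|_{\rm op}\le2+4D$ and
$$|\beta|^2\le2D,\qquad\|A-I\|_F^2+\beta^\top A\beta\le C(D+D^2).\tag{8}$$
For a general filter, $(\beta/\sqrt V,A/V)$ is balanced, has the same $D$, and has score $R/V$.

**Polar coordinates.** Write $Z=\chi\omega$, with $\omega$ uniform on the unit sphere and independent of $\chi$. Then
$$\mathbb E\,\omega^\top A\omega=\frac{\operatorname{tr}A}N,\qquad \operatorname{Var}(\omega^\top A\omega)=\frac{2\|A^\circ\|_F^2}{N(N+2)}\le\frac{2\|A-I\|_F^2}{N^2}.\tag{9}$$

**The chi-square law.** The density of $\log(\chi^2/N)$ is $f(z)=k_N\exp\{-\frac N2\phi(e^z)\}$, where $k_N\asymp\sqrt N$ by Stirling's formula. Since $f'(z)=-\frac N2(e^z-1)f(z)$, (7) gives
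$$f\le C\sqrt N,\qquad|f'|\le CN.\tag{10}$$
By the central limit theorem, each fixed-level quantile of $\log(\chi^2/N)$ is $O(N^{-1/2})$. In particular $|\log(q_\star/N)|\le C/\sqrt N$, and $f\ge c\sqrt N$ between the upper $\alpha$- and $\alpha/2$-quantiles.

The variable $r=\chi/\sqrt N$ has density $p(s)=2k_Ns^{-1}(se^{(1-s^2)/2})^N$. Since $se^{(1-s^2)/2}\le\min\{s\sqrt e,e^{-(s-1)^2/2}\}$, we have $p(s)\le C\sqrt N\,s\,e^{-N(s-1)^2/4}$ for $N\ge4$. Also $p'(s)=p(s)(N(1-s^2)-1)/s$. Hence, for $N\ge4$ and $s>0$,
$$|s-1|(1+s^{-1})\,p(s)\le C,\qquad(1+s^2)\big(p(s)/s+|p'(s)|\big)\le CN.\tag{11}$$

**Lemma 7 (Three quantile estimates).**

*(i) If $M>0$ and $\mathbb EM=1$, then $|\mathbb P\{M\chi^2>u\}-\bar G(u)|\le C\mathcal K(M)$ for all $u>0$.*

*(ii) Every filter satisfies $\log(q/N)\le C\big(\sqrt{(1+\varepsilon_{\rm sc})/N}+\varepsilon_{\rm sh}/N\big)$.*

*(iii) There are $c_0,C_0>0$, depending only on $\alpha$, with the following property. For each $\tau\in[C_0/\sqrt N,c_0]$, some variable $L_\tau\in[\frac12,\frac32]$ with mean $1$ satisfies*
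$$\mathcal K(L_\tau)\le C_0N\tau^2,\qquad\mathbb P\{L_\tau\chi^2>N(1+\tau)\}\ge\alpha+c_0 .$$

*Proof.* (i) Put $h(z)=\mathbb P\{e^z\chi^2>u\}$. By (10) and (7),
$$|h(z)-h(0)-h'(0)z|\le C\min\{Nz^2,\sqrt N|z|\}\le CN\phi(e^z).$$
Take $z=\log M$ and average, using $|\mathbb E\log M|=\mathbb E\phi(M)$ for the linear term.

(ii) We have $(\log(R/N))_+\le(\log V)_++|R/V-N|/N$. By (7), the first term has mean at most $2\sqrt{\varepsilon_{\rm sc}/N}$. The score of a balanced pair has mean $N$ and variance $2\|A\|_F^2+4\beta^\top A\beta\le C(N+D^2)$, by (8). So the second term has mean at most $C(\sqrt N+\varepsilon_{\rm sh})/N$. Now apply Markov's inequality at level $\alpha$.

(iii) Let $a=(1+\alpha)/2$ and $c_0=(1-\alpha)/12$. Let $L_\tau$ equal $1+3\tau$ with probability $a$, and $1-3\tau a/(1-a)$ otherwise. Its mean and range are as stated, and (7) gives $\mathcal K(L_\tau)\le9N\tau^2a/(1-a)$. Since $(1+3\tau)(1-\tau)\ge1+\tau$, Chebyshev's inequality bounds the probability below by $a-2/(N\tau^2)$. Any sufficiently large $C_0$ works. ∎

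**Lemma 8 (Second-order expansion).** *Fix $N$ and let $\rho=|\beta|+\|A-I\|_F\le\frac12$. Uniformly in $u>0$,*
$$F_{\beta,A}(u)=\bar G(u)+ug(u)\Big[V-1+\frac{u-N-2}4\Big((V-1)^2+\frac{2\|A^\circ\|_F^2}{N(N+2)}\Big)\Big]+O(\rho^3).$$

*Proof.* On this compact parameter set, the third derivatives of the $\mathcal N(\beta,A)$ density with respect to $(\beta,A)$ are bounded in $L^1$. So the Taylor remainder is uniform in $u$. Since $F$ is even in $\beta$, its quadratic Taylor polynomial has no terms linear in $\beta$. It can therefore be read off from the cases $\beta=0$ and $A=I$.

For $\beta=0$, we have $F=\mathbb Eh(\omega^\top A\omega)$ with $h(v)=\bar G(u/v)$. Here $h'(1)=ug(u)$ and $h''(1)=ug(u)(u-N-2)/2$, and (9) gives the required moments. For $A=I$, the Poisson mixture formula for the non-central chi-square law gives $F=\bar G(u)+ug(u)|\beta|^2/N+O(|\beta|^4)$. Finally, $(\operatorname{tr}A/N-1)^2=(V-1)^2+O(\rho^3)$. ∎

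### A.2 Reduction to two regimes

**Lemma 9.** *If $M>0$, $\mathbb EM=1$ and $\mathcal K(M)\le\varepsilon$, then $q(M)\le\sup_aq(M_a)$.*

*Proof.* Put $u=q(M)$. We may assume $u>q_\star$, because $\sup_aq(M_a)\ge q_\star$.

*Step 1 (existence).* Let $h(v)=\bar G(u/v)$. Maximise $\mathbb Eh(X)$ over laws on $(0,\infty)$ with $\mathbb EX\le1$ and $-\mathbb E\log X\le2\varepsilon/N$. These laws satisfy $\mathbb E\phi(X)\le2\varepsilon/N$, so they are tight on $(0,\infty)$. They form a weakly closed set: $\mathbb EX$ and $\mathbb E(-\log X)_+$ are lower semicontinuous, and $(\log X)_+$ is uniformly integrable. As $h$ is bounded and continuous, a maximiser $X^*$ exists. Since $M$ is feasible, $\mathbb Eh(X^*)\ge\alpha$.

*Step 2 (multipliers).* This is a linear problem on the convex set of laws with $\mathbb E\phi(X)<\infty$, and the constant $e^{-\varepsilon/N}$ satisfies both constraints strictly. By the Lagrange multiplier theorem [16, §8.3], there are $\ell_1,\ell_2\ge0$ such that $X^*$ maximises $\mathbb EH(X)$ on that convex set, where
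$$H(v)=h(v)-\ell_1v+\ell_2\log v .$$
Moreover, a constraint with a positive multiplier holds with equality.

Thus $X^*$ is supported on the global maximisers of $H$. If $\ell_1=0$, then $H$ is strictly increasing and has none. Hence $\ell_1>0$ and $\mathbb EX^*=1$. Since $h(1)<\alpha$, $X^*$ is not constant.

*Step 3 (counting maximisers).* We have $vH'(v)=k(v)-\ell_1v+\ell_2$, where $k(v)$ is a positive multiple of $v^{-N/2}e^{-u/(2v)}$. With $w=1/v$, the derivative $k'(v)$ is a positive multiple of
$$w^{N/2+1}(uw-N)e^{-uw/2}.$$
This is strictly log-concave in $w$ where it is positive, so $k'=\ell_1$ has at most two solutions. By Rolle's theorem, $H'$ has at most three zeros. Three global maximisers would require five zeros, so $X^*$ has exactly two values.

If $\ell_2=0$, then $H'=h'-\ell_1$ has at most two zeros, because $h'(v)$ is a multiple of $w^{N/2+1}e^{-uw/2}$. Two global maximisers require three zeros, so $\ell_2>0$ and $\mathcal K(X^*)=\varepsilon$. Hence $X^*$ has the law of some $M_a$, and $\mathbb Eh(M_a)\ge\alpha$ means $q(M_a)\ge u$. ∎

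### A.3 Replacing a mean error by a scale error

The next lemma saves at least half of the shape error $D$ and loses only $O(D/N)$ in tail probability. Its constants are absolute.

**Lemma 10 (Replacement).** *There is $N_0$ such that the following holds for $N\ge N_0$. For every balanced pair there is a variable $U>0$, independent of $\chi^2$, with $\mathbb EU=1$ and*
$$\mathcal K(U)\le\min\Big\{\frac D2,\frac{C(D+D^2)}N\Big\},\qquad F_{\beta,A}(u)\le\mathbb P\{U\chi^2>u\}+\frac{CD}N\quad(u>0).$$
*The law of $U$ depends measurably on $(\beta,A)$.*

*Proof.* Let $c_1$ be a sufficiently small absolute constant and $N_0=2/c_1$. If $1+D>c_1N$, then $D\ge c_1N/2$ and $U=1$ works. Assume from now on that $1+D\le c_1N$.

*Step 1 (a radial comparison).* Fix $w>0$ and $0\le\zeta\le10^{-3}$. For $|\xi|\le\sqrt\zeta$ and $r=\chi/\sqrt N$, set
$$d(\xi)=\mathbb P\{r^2+2\xi r+\zeta>w^2\}-\mathbb P\{r^2(1+2\xi+\zeta)>w^2\}.$$
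We claim that
$$d(\xi)+d(-\xi)\le C\big(\zeta+\min\{|\xi|,N\xi^2\}\big).\tag{12}$$
Note that $1+2\xi+\zeta\ge\frac12$. If $w\le4\sqrt\zeta$, then $d(\pm\xi)\le\mathbb P\{r^2\le32\zeta\}\le32\zeta\,\mathbb Er^{-2}\le64\zeta$, which suffices.

If $w>4\sqrt\zeta$, then $d(\xi)=\int_{s_1}^{s_2}p(s)\,ds$, where
$$s_1=\sqrt{w^2-\zeta+\xi^2}-\xi,\qquad s_2=w(1+2\xi+\zeta)^{-1/2}.$$
Both endpoints lie in $[w/2,2w]$. Their defining equations give
$$(s_1-s_2)(s_1+s_2+2\xi)=(s_2-1)\big(2\xi s_2+\zeta(s_2+1)\big).$$
Since $s_1+s_2+2\xi\ge w/2$,
$$|s_1-s_2|\le|s_2-1|\,(8|\xi|+4\zeta+2\zeta/w)\le\tfrac12|s_2-1| .$$
Every $s$ between the endpoints therefore satisfies $|s_2-1|\le2|s-1|$ and $1/w\le2/s$. The first bound in (11) now gives $|d(\xi)|\le C(|\xi|+\zeta)$.

Differentiating in $\xi$ gives $|s_1'|\le2$, $|s_1''|\le4/s_1$, $|s_2'|\le2s_2$ and $|s_2''|\le12s_2$. By the second bound in (11), $|d''|\le CN$. Hence $d(\xi)+d(-\xi)\le2d(0)+CN\xi^2\le C(\zeta+N\xi^2)$. The two estimates prove (12).

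*Step 2 (a first replacement).* Put $y=\sqrt NA^{1/2}\omega$ and $U_0=|\beta+y|^2/N$. The score is $|\beta+ry|^2$, whereas $U_0\chi^2=r^2|\beta+y|^2$. By (8) and (9),
$$\mathbb EU_0=1,\qquad\operatorname{Var}U_0=\operatorname{Var}(\omega^\top A\omega)+\frac{4\beta^\top A\beta}{N^2}\le\frac{C(D+D^2)}{N^2}.$$
Let $E=\{\omega^\top A\omega\ge\frac14\}$. The mean of $\omega^\top A\omega$ is $1-|\beta|^2/N\ge\frac12$. Chebyshev's inequality therefore gives $\mathbb P(E^c)\le C(D+D^2)/N^2\le CD/N$.

For $\omega\in E$, take
$$\xi=\frac{\langle\beta,y\rangle}{|y|^2},\qquad\zeta=\frac{|\beta|^2}{|y|^2}\le\frac{8D}N\le10^{-3},\qquad w=\frac{\sqrt u}{|y|}.$$
Then $|\xi|\le\sqrt\zeta$, and $d(\xi)$ is the difference of the two tail probabilities given $\omega$. The map $\omega\mapsto-\omega$ preserves $E$, $\zeta$ and $w$, and reverses the sign of $\xi$. Also,
$$\mathbb E[\xi^2;E]\le16\beta^\top A\beta/N^2\le C(D+D^2)/N^2 .$$
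Average (12) over $E$, using $N\xi^2$ if $D\le1$ and $|\xi|$ if $D>1$. Adding $\mathbb P(E^c)$ gives
$$F_{\beta,A}(u)\le\mathbb P\{U_0\chi^2>u\}+CD/N .$$

*Step 3 (removing small values).* On $E$ we have $U_0\ge\frac18$. Let $B'$ be an independent event of probability $\mathbb P(E^c)$, and let $B=E^c\cup B'$. Define $U=U_0$ outside $B$ and $U=\mathbb E[U_0\mid B]$ on $B$. If $B$ is null, no change is needed. Otherwise $\mathbb E[U_0\mid B]\ge\mathbb P(B')/\mathbb P(B)\ge\frac12$.

Thus $U\ge\frac18$, $\mathbb EU=1$ and $\operatorname{Var}U\le\operatorname{Var}U_0$. Tail probabilities change by at most $\mathbb P(B)\le CD/N$. By (7),
$$\mathcal K(U)\le4N\operatorname{Var}U\le CD(1+D)/N ,$$
which is at most $D/2$ when $c_1$ is small enough. Every step of the construction is measurable in $(\beta,A)$. ∎

## B Full proofs

In each upper bound we first normalise the filter, as in §3.

### B.1 Proof of Theorem 2

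The examples $M_a$ give $W_N\ge W_N^0\ge\Lambda_N$. By (1) and Lemma 9, the reverse inequalities follow once we find a variable with mean $1$, cost at most $\varepsilon$ and threshold at least $q$.

**Step 1: correct mean.** If $\beta=0$, then $R$ has the law of $M\chi^2$, where $M=\omega^\top A\omega$ and $A$, $\omega$, $\chi^2$ are independent. So $q(M)=q$ and $\mathbb EM=1$. In an eigenbasis of $A$, concavity gives $\log M\ge\sum_i\omega_i^2\log\lambda_i(A)$. Taking expectations,
$$\mathcal K(M)\le-\tfrac12\mathbb E\log\det A\le\varepsilon .$$
This proves (i).

**Step 2: conversion for an arbitrary mean.** Suppose $1+\varepsilon\le c_\alpha N$, where $c_\alpha\le1/N_0$ will be chosen small. Apply Lemma 10, conditionally on $\mathcal F$, to $(\beta/\sqrt V,A/V)$ at the threshold $q/V$. The variable $M=VU$ has mean $1$ and, for an absolute constant $C'$,
$$\mathcal K(M)\le\varepsilon_{\rm sc}+\tfrac12\varepsilon_{\rm sh}\le\varepsilon-\tfrac12\varepsilon_{\rm sh},\qquad\mathbb P\{M\chi^2>q\}\ge\alpha-\frac{C'\varepsilon_{\rm sh}}N .$$

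**Step 3: spending the saved likelihood.** By Lemma 7(ii), $q\le N(1+\tau)$ with $\tau=C''\sqrt{(1+\varepsilon)/N}$, where $C''\ge C_0$ depends only on $\alpha$. Put $\pi=C'\varepsilon_{\rm sh}/(c_0N)$. Choose $c_\alpha$ so small that $\tau\le c_0$, $\pi\le1$ and $C_0C'\tau^2/c_0\le\frac12$.

Let $M'$ equal $L_\tau$ with probability $\pi$, and $M$ otherwise. Then $\mathbb EM'=1$, and Lemma 7(iii) gives
$$\mathbb P\{M'\chi^2>q\}\ge\alpha-\frac{C'\varepsilon_{\rm sh}}N+\pi c_0=\alpha,$$
$$\mathcal K(M')\le\varepsilon-\tfrac12\varepsilon_{\rm sh}+\pi C_0N\tau^2\le\varepsilon .$$
Thus $q(M')\ge q$, which proves (ii).

**Step 4: large errors.** Let $m_N=\max_{u>0}u\bar G(u)$. Markov's inequality is strict for $\chi^2$, so $m_N<N$. For any $M$ with mean $1$,
$$\alpha=\mathbb E\,\bar G(q(M)/M)\le m_N/q(M),$$
so $q(M)\le m_N/\alpha$. Choose $a\in(\alpha,1)$ with $N/a>m_N/\alpha$.

Let $\sigma=e^{-\varepsilon/N}$ and $Y_t=\beta_t+\sigma Z_t$. The i.i.d. covariates $\beta_t$ have $|\beta_t|^2=N(1-\sigma^2)/a$ with probability $a$, and vanish otherwise. The filter $\mathcal N(0,I)$ is normalised and has excess NLL $\varepsilon$. As $\varepsilon\to\infty$, its score converges in law to $N/a$ times a Bernoulli$(a)$ variable, so $q\to N/a>m_N/\alpha$. Comparing (1) with (3) proves (iii). ∎

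### B.2 Proof of Theorem 3

**Step 1: tails of a balanced pair.** For every $N$, every balanced pair and every $u>0$,
$$F_{\beta,A}(u)-\bar G(u)\le\min\Big\{1,\frac{C(D+D^2)}N\Big\}\le\frac{CD}{\sqrt N}.$$
For $N\ge N_0$, the first inequality follows from Lemmas 10 and 7(i). For each of the finitely many smaller $N$, Lemma 8 with $V=1$ bounds the difference by $C\rho^2$. That bound is trivial for $\rho>\frac12$, and $\rho^2\le C(D+D^2)$ by (8). The second inequality follows by considering $D\le\sqrt N$ and $D>\sqrt N$.

Apply this conditionally to $R/V$, and then apply Lemma 7(i) to $V$. We obtain
$$\mathbb P\{R>u\}\le\bar G(u)+C\kappa,\qquad\kappa:=\varepsilon_{\rm sc}+\varepsilon_{\rm sh}/\sqrt N .\tag{13}$$

**Step 2: upper bound.** Write $\nu=\min\{\varepsilon_{\rm sc},\sqrt{\varepsilon_{\rm sc}}\}$, and take $C\ge1$ in (13).

If $C\kappa\le\alpha/2$, then $\nu=\varepsilon_{\rm sc}$ and $\bar G(q)\ge\alpha-C\kappa$. The lower bound on $f$ in A.1 gives $\log(q/q_\star)\le C\kappa/\sqrt N$.

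Otherwise $1\le C(\nu+\varepsilon_{\rm sh}/\sqrt N)$. We then use Lemma 7(ii), together with $\sqrt{1+\varepsilon_{\rm sc}}\le1+\nu$ and $|\log(q_\star/N)|\le C/\sqrt N$.

In both cases
$$\tfrac N2\log(q/q_\star)\le C\big(\sqrt N\,\nu+\varepsilon_{\rm sh}\big),$$
and (1) gives (4).

**Step 3: lower bound.** Put $\tau_0=C_0/\sqrt N$, enlarging $C_0$ so that $q_\star\le N(1+\tau_0/2)$ for all $N$. Let $N_\alpha=(C_0/c_0)^2$. If $N\le N_\alpha$ or $\varepsilon>N$, then (5) follows from $\Lambda_N(\varepsilon)\ge\varepsilon$. Suppose therefore that $N>N_\alpha$ and $\varepsilon\le N$.

If $\varepsilon\ge C_0^3$, take $M=L_\tau$ with $\tau=\min\{c_0,\sqrt{\varepsilon/(C_0N)}\}\ge\tau_0$. Then $\mathcal K(M)\le\varepsilon$ and
$$\log\frac{q(M)}{q_\star}\ge\log\frac{1+\tau}{1+\tau/2}\ge c\sqrt{\varepsilon/N}.$$

If $\varepsilon<C_0^3$, let $M$ equal $L_{\tau_0}$ with probability $\varepsilon/C_0^3$, and $1$ otherwise. Then $\mathcal K(M)\le\varepsilon$ and $\mathbb P\{M\chi^2>q_\star\}\ge\alpha+c\varepsilon$. By (10), the density of $\log(M\chi^2)$ is at most $C\sqrt N$. Hence $\log(q(M)/q_\star)\ge c\varepsilon/\sqrt N$.

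In both cases $M\in[\frac12,\frac32]$, and (2) gives $\Delta\ge c\sqrt N\min\{\varepsilon,\sqrt\varepsilon\}$. This implies (5), because $\varepsilon\le\sqrt N\min\{\varepsilon,\sqrt\varepsilon\}$ when $\varepsilon\le N$. ∎

### B.3 Proof of Theorem 4

**Step 1: a logarithmic moment.** The ellipsoid $\{z:|\beta+A^{1/2}z|^2\le u\}$ has the same volume as the ball $\{z:(\det A)^{1/N}|z|^2\le u\}$. Among sets of a given volume, the centred ball has the largest standard Gaussian measure. So, given $\mathcal F$, $R$ stochastically dominates $(\det A)^{1/N}\chi^2$.

The digamma inequality $\psi(x)\ge\log x-1/x$ gives $\mathbb E\log(\chi^2/N)\ge-2/N$. Therefore
$$-\mathbb E\log(R/N)\le2(\varepsilon+1)/N .$$

**Step 2: the explicit bound.** Let $b=\mathbb E[R;R>q]/N$. Since $\mathbb ER=N$, we have $b\in(\alpha,1)$, and clearly $b\ge\alpha q/N$. Jensen's inequality on $\{R>q\}$ and on its complement gives $-\mathbb E\log(R/N)\ge\mathrm{kl}(\alpha\|b)$. Hence
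$$\frac qN\le\frac1\alpha\,b_\alpha\Big(\frac{\varepsilon+1}N\Big),$$
and (1) yields (6).

**Step 3: sharpness.** Fix $a\in(\alpha,1)$ and write $\eta=\varepsilon/N$. The high regime alone gives $q(M_a)\ge a^{-1}b_a(\eta)\bar G^{-1}(\alpha/a)$. The quantile estimate of A.1 then shows that
$$N\Psi_a(\eta)-O_{a,\alpha}(\sqrt N)\le\Lambda_N(\varepsilon)\le W_N(\varepsilon)\le N\Psi_\alpha\big(\eta(1+1/\varepsilon)\big)+O_\alpha(\sqrt N).$$
The function $\Psi_a(\eta)$ is positive and jointly continuous, and $\Psi_a(\eta)\sim\eta$ as $\eta\to\infty$. Since $\mathrm{kl}(a\|b)\sim(b-a)^2/(2a(1-a))$ as $b\to a$, we also have
$$\Psi_a(\eta)\sim\sqrt{\eta(1-a)/a}\qquad(\eta\to0).$$
In particular $N\Psi_\alpha(\eta)\ge c\sqrt{N\varepsilon}$, so the $O(\sqrt N)$ terms are negligible as $\varepsilon\to\infty$.

Pass to a subsequence on which $\eta$ converges in $[0,\infty]$. Whether the limit is zero, positive or infinite, $\Psi_\alpha(\eta(1+1/\varepsilon))/\Psi_\alpha(\eta)\to1$. Likewise, $\Psi_a(\eta)/\Psi_\alpha(\eta)$ has a limit, and that limit tends to $1$ as $a\downarrow\alpha$. Every sequence has such a subsequence, so the asymptotic statements follow. ∎

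### B.4 Proof of Proposition 5

Let $\rho=|\beta|+\|A-I\|_F\le\delta$. Expanding $\phi$ at $1$ gives $\varepsilon_{\rm NLL}\asymp\mathbb E\rho^2$. It also gives, up to $O(\delta\varepsilon_{\rm NLL})$,
$$\varepsilon_{\rm sc}=\tfrac N4\,\mathbb E(V-1)^2,\qquad\varepsilon_{\rm NLL}=e_1+e_2+\varepsilon_{\rm sc}.$$
Now average Lemma 8. The linear term vanishes because $\mathbb EV=1$, so $q=q_\star+O(\varepsilon_{\rm NLL})$. Consequently
$$\bar G(q)=\alpha-q_\star g(q_\star)\log(q/q_\star)+O(\varepsilon_{\rm NLL}^2).$$
Substituting this into the averaged expansion at $u=q$ yields
$$\frac N2\log\frac q{q_\star}=\frac{q_\star-N-2}2\Big(\varepsilon_{\rm sc}+\frac{2e_2}{N+2}\Big)+O(\delta\varepsilon_{\rm NLL}).$$
Adding $\varepsilon_{\rm NLL}$, as in (1), gives the result. ∎

### B.5 Proof of Theorem 6

**Step 1: the family.** The threshold $q(M_a)$ is continuous in $a$. Choose a rational $a$ whose example has $\Delta\ge\Lambda_N(\varepsilon)-\gamma/2$. Let $v_+>v_-$ be the two values of $M_a$, and let $K>n$ be an integer with $aK$ an integer.

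For each $S\subset\{1,\dots,K\}$ of size $aK$, define a process as follows. The covariates $x_t$ are i.i.d. uniform on $\{1,\dots,K\}$. Set $Y_t=\sqrt{v_+}\,Z_t$ if $x_t\in S$, and $Y_t=\sqrt{v_-}\,Z_t$ otherwise. Property (i) follows from (2).

On every member, $Y_t$ has the same marginal density $\bar f$, which is radial and strictly decreasing. The population ellipsoid is the ball $B=\{y:|y|^2\le q(M_a)\}$, and
$$\log\mathrm{Vol}(B)\ge N\mathcal V(\theta_\star)+\Lambda_N(\varepsilon)-\gamma/2 .$$

**Step 2: the next regime is hidden.** Draw $S$ uniformly. The value $x_{n+1}$ differs from $x_1,\dots,x_n$ with probability at least $1-n/K$. On that event, condition on the past observations, their regimes and $x_{n+1}$. The probability that $x_{n+1}\in S$ is then $(aK-i)/(K-j)$ for some $0\le i\le j\le n$. This is within $n/(K-n)$ of $a$. Averaging the coverage guarantee over $S$ therefore gives
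$$\mathbb E\int_{\hat C}\bar f\ \ge\ 1-\alpha-\frac{2n}{K-n}.$$

**Step 3: volume comparison.** Let $f_B>0$ be the value of $\bar f$ on the boundary of $B$. Since $(\mathbf 1_{\hat C}-\mathbf 1_B)(\bar f-f_B)\le0$ pointwise,
$$\int_{\hat C}\bar f-(1-\alpha)\le f_B\big(\mathrm{Vol}(\hat C)-\mathrm{Vol}(B)\big).$$
Taking expectations, including over $S$,
$$\mathbb E\,\mathrm{Vol}(\hat C)\ge\mathrm{Vol}(B)-\frac{2n}{f_B(K-n)} .$$
Neither $B$ nor $f_B$ depends on $K$ or on the procedure. We can thus fix $K$ so large that the right-hand side is at least $e^{-\gamma/2}\,\mathrm{Vol}(B)$. Some $S$ has expected volume at least this average, which proves (ii). ∎
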